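# A Short Proof of the Consistency Criterion for the Recursive Kernel Classification Rule

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The Greblicki–Pawlak theorem on weak and strong Bayes risk consistency of the recursive kernel rule is given a short proof. Sufficiency takes one integration over level sets and the strong law of large numbers. Necessity takes one application of Markov's inequality. The exact condition on the bandwidths turns out to be**

$$\sum_{i=1}^n I_{\{h(i)>\epsilon\}}\Big/\sum_{i=1}^n \min\{h^d(i),1\}\to0\quad\text{for every }\epsilon>0.$$

**It follows from the published conditions and is equivalent to them for bounded bandwidths. For unbounded bandwidths, one of the published conditions is shown not to be necessary.**

## I. Introduction

A classification rule is Bayes risk consistent (BRC) if its probability of error tends to the smallest possible value. Stone [11] showed that one rule can have this property for all distributions, and Devroye [1] obtained pointwise results of this kind for kernel rules. Recursive kernel rules were treated by Devroye and Wagner [3] when densities exist, and by Krzyżak and Pawlak [9] in general. For the related regression problem, see Greblicki and Pawlak [7], Walk [12], and Györfi *et al.* [8, Ch. 24].

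Greblicki and Pawlak [6] stated that two conditions on the bandwidths characterize both weak and strong distribution-free BRC of a recursive rule. Theirs is the only proof of both directions that I know. Its sufficiency part uses an averaging lemma, which rests on a kernel differentiation lemma from [5]. Its necessity part consists of two separate arguments by contradiction, each with its own distribution and its own variance estimate.

This note replaces the two lemmas by one inequality, and the two necessity arguments by one bound on an expectation. Beyond elementary measure theory, we use only the differentiation theorem for measures and Kolmogorov's strong law, both stated in the Appendix.

One assertion of [6], the necessity of condition (5) below, is false for unbounded bandwidths. We give a counterexample, prove the assertion for bounded bandwidths, and find the exact condition for arbitrary ones. All other assertions of the two main theorems of [6] and their corollary are proved under the original hypotheses.

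## II. Classification Rule

Let $(\theta,X),(\theta_1,X_1),(\theta_2,X_2),\dots$ be independent and identically distributed in $\{1,\dots,M\}\times R^d$, where $M\ge2$. Write $\mu$ for the distribution of $X$, and put $r_m(x)=P\{\theta=m\mid X=x\}$. Given positive bandwidths $h(i)$, the rule $\psi_n$ assigns $x$ to a class $m$ with the largest vote

$$W_{m,n}(x)=\sum_{i=1}^n I_{\{\theta_i=m\}}K\Big(\frac{x-X_i}{h(i)}\Big).$$

Ties are broken in any measurable way. The local risks of this rule and of the Bayes rule are

$$L_n(x)=1-r_{\psi_n(x)}(x),\qquad R^*(x)=1-\max_m r_m(x).$$

Their $\mu$-integrals are the global risks $L_n$ and $R^*$. The norm is $l_2$ or $l_\infty$, and $S_t(x)$ is the closed ball with center $x$ and radius $t$.

As in [6], $K$ is a nonnegative Borel function with

$$K(x)\ge cI_{\{\|x\|\le1\}},\tag{1}$$

$$c_1H(\|x\|)\le K(x)\le c_2H(\|x\|),\tag{2}$$

$$t^dH(t)\to0\quad\text{as }t\to\infty,\tag{3}$$

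where $c,c_1,c_2>0$ and $H:[0,\infty)\to[0,\infty)$ is nonincreasing. In particular, $k=\sup K$ is finite. For necessity one also assumes

$$\int K(x)\,dx<\infty.\tag{4}$$

The bandwidth conditions of [6], the first of which comes from Devroye and Györfi [2, p. 194], are

$$\sum_{i=1}^n h^d(i)I_{\{h(i)>\epsilon\}}\Big/\sum_{i=1}^n h^d(i)\to0\quad\text{for every }\epsilon>0,\tag{5}$$

$$\sum_{i=1}^\infty h^d(i)=\infty.\tag{6}$$

We work with a single condition instead. With

$$N_n(\epsilon)=\sum_{i=1}^n I_{\{h(i)>\epsilon\}},\qquad T_n=\sum_{i=1}^n\min\{h^d(i),1\},$$

it reads

$$N_n(\epsilon)/T_n\to0\quad\text{for every }\epsilon>0.\tag{7}$$

The conditions are related as follows, where $U_n=\sum_{i\le n}h^d(i)\ge T_n$.

a) *(5) implies (7).* The numerator in (5) is at least $\epsilon^dN_n(\epsilon)$, and for $\epsilon=1$ it is at least $U_n-T_n$. Hence $N_n(\epsilon)/U_n\to0$ and $T_n/U_n\to1$.

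b) *(7) implies $T_n\to\infty$, and so (6).* Take $\epsilon<h(1)$, so that $N_n(\epsilon)\ge1$.

c) *For bounded bandwidths, (7) implies (5).* The ratio in (5) is at most $\sup_i h^d(i)\cdot N_n(\epsilon)/T_n$.

## III. Main Result

The first theorem is local and the second is global.

*Theorem 1:* Assume (1)–(3) and (7). Then, for every distribution of $(\theta,X)$ and $\mu$-almost every $x$,

$$L_n(x)\to R^*(x)\quad\text{in probability},\tag{8}$$

$$L_n(x)\to R^*(x)\quad\text{almost surely}.\tag{9}$$

Conversely, under (1)–(4), if (8) or (9) holds $\mu$-almost everywhere for every distribution, then (7) holds.

*Theorem 2:* Assume (1)–(3) and (7). Then, for every distribution of $(\theta,X)$, the rule is weakly and strongly BRC, that is,

$$L_n\to R^*\quad\text{in probability},\tag{10}$$

$$L_n\to R^*\quad\text{almost surely}.\tag{11}$$

Conversely, under (1)–(4), if (10) or (11) holds for every distribution, then (7) holds.

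Relations a)–c) translate the theorems into the terms of [6]. Properties (8)–(11) are here required for every distribution.

*Corollary 1:* Under (1)–(3), conditions (5) and (6) imply (8)–(11). Under (1)–(4), properties (8)–(11) are equivalent to one another. Each then implies (6) and, if the bandwidths are bounded, also (5).

Boundedness cannot be dropped from the last clause. Let

$$h^d(n)=\begin{cases}n,& n=2,4,8,\dots,\\ n^{-1/2},&\text{otherwise.}\end{cases}$$

Then $N_n(\epsilon)\le\log_2n+\epsilon^{-2d}$ and $T_n\ge\sqrt n$. So (7) holds, and the rule is strongly BRC for every distribution. Yet for $\epsilon=1$ and $n=2,4,8,\dots$, the ratio in (5) is at least $n/(n+2\sqrt n)$, which tends to 1.

The reason is that an observation adds at most $k$ to a vote, however large its bandwidth. The step of [6] that fails is the bound

$$\inf_{h>\epsilon}h^{-d}\int K\Big(\frac{x-y}{h}\Big)f_2(y)\,dy\ge c$$

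for a density $f_2$. The integral is at most $k$, so the infimum is zero.

Several ingredients of the proof below are borrowed. Normalizing by the expected total vote and applying the strong law follows [6], as does the use of two separated uniform classes with an adjustable prior. Integration over level sets is a classical device, applied to a single kernel in [5]. Here it is applied to the sum of all $n$ kernels. The main saving comes from (7): it contains (6), and its necessity can be read off from the expected vote of a rare class.

## IV. Proof of Theorems

### Sufficiency

Assume (1)–(3) and (7). Fix a point $x$ at which the conclusions of Theorem A (see the Appendix) hold for $g=r_1,\dots,r_M$. Almost every point is of this kind. There is then $\gamma>0$ such that $\mu(S_h(x))\ge\gamma\min\{h^d,1\}$ for all $h>0$. Put $K_i=K((x-X_i)/h(i))$. By (1) and b),

$$D_n:=\sum_{i=1}^nEK_i\ge c\gamma T_n\to\infty.\tag{12}$$

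It is enough to show that, for each $m$,

$$W_{m,n}(x)/D_n\to r_m(x)\quad\text{almost surely}.\tag{13}$$

Indeed, with probability one $\psi_n(x)$ then maximizes $r_m(x)$ for all large $n$. This gives (9) and hence (8). Fubini's theorem and bounded convergence give (11) and hence (10).

The $i$th term of $W_{m,n}(x)$ has variance at most $kEK_i$, and

$$\sum_{i\ge2}\frac{EK_i}{D_i^2}\le\sum_{i\ge2}\Big(\frac1{D_{i-1}}-\frac1{D_i}\Big)=\frac1{D_1}.$$

By Theorem B, (13) therefore reduces to $EW_{m,n}(x)/D_n\to r_m(x)$. Define

$$G_n(t)=\sum_{i=1}^nH\big(t/h(i)\big),\qquad \nu(dy)=|r_m(y)-r_m(x)|\,\mu(dy).$$

Let $\delta>0$. By the choice of $x$, there is $\rho>0$ such that $\nu(B)\le\delta\mu(B)$ for all closed balls $B$ with center $x$ and radius in $[0,\rho]$. Taking increasing unions extends this to open balls. Since $G_n$ is nonincreasing, the level set

$$B_s=\{y:G_n(\|x-y\|)>s\}$$

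is empty or is one of these balls whenever $s\ge G_n(\rho)$. For smaller $s$ we use $\nu(B_s)\le1$. Applying (2) in the first and last steps,

$$\begin{aligned}
\frac{|EW_{m,n}(x)-r_m(x)D_n|}{c_2}
&\le\int G_n(\|x-y\|)\,\nu(dy)=\int_0^\infty\nu(B_s)\,ds\\
&\le G_n(\rho)+\delta\int_0^\infty\mu(B_s)\,ds\\
&=G_n(\rho)+\delta\,EG_n(\|x-X\|)\\
&\le G_n(\rho)+\delta D_n/c_1.
\end{aligned}\tag{14}$$

By (3), there is $\epsilon\in(0,1)$ such that $H(\rho/h)\le\delta h^d$ for $h\le\epsilon$. Thus

$$G_n(\rho)\le\delta T_n+H(0)N_n(\epsilon).$$

By (7) and (12), the right side of (14), divided by $D_n$, has upper limit at most $\delta/(c\gamma)+\delta/c_1$. Since $\delta$ is arbitrary, (13) follows. ■

### Necessity

Assume (1)–(4). By bounded convergence, each of (8)–(11) implies $EL_n\to R^*$. Suppose that this holds for every distribution.

Fix $\epsilon>0$ and two disjoint balls $A_1,A_2\subset S_{\epsilon/2}(0)$, each of volume $v>0$. For $0<p<1$, give classes 1 and 2 the probabilities $p$ and $1-p$. Given $\theta$, let $X$ be uniform on $A_\theta$. Then $R^*=0$, so

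$$q_n:=P\{\psi_n(X)=1\mid\theta=1\}\ge1-EL_n/p\to1.$$

Let $x\in A_1$. All observations lie within distance $\epsilon$ of $x$, so (1) gives $W_{1,n}(x)+W_{2,n}(x)\ge cN_n(\epsilon)$. To be chosen, class 1 needs at least half of this total. By Markov's inequality,

$$\frac c2N_n(\epsilon)\,P\{\psi_n(x)=1\}\le EW_{1,n}(x)=\frac pv\sum_{i=1}^n\int_{A_1}K\Big(\frac{x-y}{h(i)}\Big)dy\le pCT_n,\tag{15}$$

where $C=\max\{k,\,v^{-1}\int K\}$. The last step holds because the $i$th integral is bounded both by $kv$ and by $h^d(i)\int K$.

Averaging (15) over $x\in A_1$ replaces the probability by $q_n$. Hence

$$\limsup_{n\to\infty}N_n(\epsilon)/T_n\le2pC/c.$$

Neither the left side nor $C$ depends on $p$. Letting $p\to0$ gives (7). ■

## Appendix

The following two classical results were used.

*Theorem A (Lebesgue–Besicovitch; see [4, §§2.8–2.9]):* Let $\mu$ be a Borel probability measure on $R^d$ and $g$ a bounded Borel function. For $\mu$-almost every $x$, all balls $S_t(x)$ with $t>0$ have positive measure and, as $t\to0$, the ratio $t^d/\mu(S_t(x))$ has a finite limit and

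$$\frac1{\mu(S_t(x))}\int_{S_t(x)}|g(y)-g(x)|\,\mu(dy)\to0.$$

Up to a constant factor, the finite limit is the derivative of Lebesgue measure with respect to $\mu$.

*Theorem B (Kolmogorov; see [10]):* Let $\xi_1,\xi_2,\dots$ be independent random variables with finite variances, and let $0<D_1\le D_2\le\cdots$ tend to infinity. If $\sum_i\operatorname{var}(\xi_i)/D_i^2<\infty$, then

$$\frac1{D_n}\sum_{i=1}^n(\xi_i-E\xi_i)\to0\quad\text{almost surely.}$$
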